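# Continuous observable operator models with pure states are quantum below dimension 26

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article studies observable operator models (OOMs) in continuous time. The processes considered have stationary ergodic increments and finite dimension, and both their paths and their predictive states move continuously. Such a process is called *pure* if its state, given the whole past, is an extreme point of the set of valid states. I show that purity forces symmetry: the state space is a spherical representation of a real semisimple Lie group, and all spherical representations occur. It follows that every pure process of dimension at most 25 is, after a linear normalization, the record of an efficient diffusive measurement on a finite-dimensional quantum system. The bound is sharp, since the group $F_{4(-20)}$ gives a pure process of dimension 26 with no finite-dimensional diffusive quantum model. All simple Lie algebras that admit such exceptions are determined. Without purity, the conclusion already fails in dimension 3.

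## 1 Introduction

Jaeger's report on interpretable OOMs [13] ends with a list of tasks. The first is to find classes of OOMs that are not hidden Markov models (HMMs). The second is to pass to continuous values and continuous time. The first task later grew into a sharper question [19]: can every process of finite dimension be produced by measuring a finite quantum system? Fanizza, Lumbreras and Winter [6] showed that in discrete time the answer is no, even in dimension 3.

Here I take up the second task, and find that it leads to a positive answer for a natural class of processes. Four assumptions are made:

- The increments of the observed signal are stationary and ergodic.
- The dependence between past and future has finite dimension $m$.
- Neither the signal nor the prediction of its future jumps.
- The prediction made from the entire past is *pure*. It is not a mixture of two different probability laws from the linear span of all predictions.

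These assumptions concern only the law of the signal. They mention no hidden system, symmetry, reversibility or inner product. Nevertheless they imply that the observable operators act reversibly on a cone of states whose extreme rays are permuted transitively by a compact group (theorem 1). For $m\le 25$ they imply a Hilbert space, a stochastic Schrödinger equation and Born's rule. The first exception occurs at $m=26$ (theorem 2).

Section 2 derives a linear stochastic differential equation from the first three assumptions. Section 3 describes the geometry of the states and contains the main argument, which turns purity into an evenness condition on a highest weight. Section 4 constructs the quantum models and the counterexamples. Earlier work is discussed in section 5.

## 2 OOMs in continuous time

A stationary, stochastically continuous process $(X_t)_{t\in\mathbb R}$ of dimension $m$ can take at most $m$ values. Indeed, $X_0$ is determined both by the past and by the future, so $m+1$ disjoint events $\{X_0\in E_i\}$ of positive probability would give a past–future matrix of rank $m+1$. To combine continuous values with continuous time we therefore observe *increments*, as in filtering theory.

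Let $Y=(Y_t)_{t\in\mathbb R}$ be the coordinate process on the space of continuous paths in $\mathbb R^d$ with $Y_0=0$. Its law $P$ is assumed invariant and ergodic under the shifts $(\theta_tY)_s=Y_{t+s}-Y_t$. The increments in $[s,t]$ generate the σ-field $\mathcal F_{s,t}$. We write $\mathcal F_-=\mathcal F_{-\infty,0}$ and $\mathcal F_+=\mathcal F_{0,\infty}$.

**Definition 1** *For bounded $\mathcal F_-$-measurable $p$, let $x_p$ be the signed measure $q\mapsto E[pq]$ on $\mathcal F_+$. These measures form the* state space *$V$, and $m=\dim V$ is the* dimension *of $Y$. For bounded $\mathcal F_{0,t}$-measurable $f$, the* observable operator *$\tau_t(f):V\to V$ is*
$$(\tau_t(f)x)(q)=x(f\cdot q\circ\theta_t).$$

We always assume $m<\infty$. Let $\sigma\in V^*$ be the total mass, and let $w=x_1$ be the law of the future. Let $K$ be the cone of nonnegative measures in $V$, with dual cone $K^*$. The set of *valid states* is the compact convex set $\Delta=\{x\in K:\sigma x=1\}$.

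Since $|x_p|\le\|p\|_\infty w$, the vector $w$ is interior to $K$. Likewise $\sigma$ is interior to $K^*$. Consequently there is a constant $c$ with
$$x\le cw\quad(x\in\Delta),\qquad \|\tau_t(f)\|\le c\,E|f|. \tag{1}$$
In particular $\tau_t$ extends to integrable $f$. The operators preserve $K$ when $f\ge0$, and they compose by
$$\tau_{s+t}(f\cdot f'\circ\theta_s)=\tau_t(f')\tau_s(f). \tag{2}$$

Let $\xi_0$ be the conditional law of the future given $\mathcal F_-$, and put $\xi_t=\xi_0\circ\theta_t$. This is the *state* at time $t$. Choose a basis $x^1,\dots,x^m$ of $V$ and bounded functions $q_k$ with $x^i(q_k)=\delta_{ik}$. Then $\xi_0=\sum_iE[q_i\mid\mathcal F_-]x^i$, so $\xi_0\in\Delta$ almost surely. Since $x_p=E[p\xi_0]$, no proper subspace of $V$ contains $\xi_0$ almost surely. The definitions also give
$$E[f\xi_t\mid\mathcal F_-]=\tau_t(f)\xi_0. \tag{3}$$

**Definition 2** *A process $Y$ as above is a* continuous OOM process *if $(\xi_t)$ has a version with continuous paths. It is* pure *if, in addition, $\xi_0$ is almost surely an extreme point of $\Delta$.*

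Brownian motion does not occur in this definition, but it is a consequence of it. Let $E_W$ denote expectation under Wiener measure $W$.

**Proposition 1** *Let $Y$ be a continuous OOM process. After an invertible linear change of coordinates in $\mathbb R^d$, and the removal of deterministic coordinates of the form $bt$, there are $A,B_1,\dots,B_d\in\operatorname{End}V$ such that*
$$\tau_t(f)=E_W[fT_t],\qquad dT_t=AT_t\,dt+\sum_jB_jT_t\,dY^j_t,\qquad T_0=I. \tag{4}$$

Proof. By (2), the operators $\tau_t(e^{iu\cdot Y_t})$ form a semigroup for each $u\in\mathbb R^d$. Testing against bounded continuous $q$ shows that it is continuous at $0$. Hence it equals $e^{t\Psi(u)}$ for some $\Psi(u)$. Put $A=\Psi(0)$.

We first show that $\Psi$ is a polynomial. Fix $\varepsilon>0$. Divide $[0,1]$ into intervals of length $t=1/n$, and let $N_n$ count the increments of norm greater than $\varepsilon$. By (1), events separated by a point in time satisfy $P(E\cap E')\le cP(E)P(E')$. Thus $EN_n^2\le EN_n+c(EN_n)^2$, and Cauchy–Schwarz gives
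$$P(N_n>0)\ge \frac{EN_n}{1+cEN_n}.$$
The left side tends to zero because paths are continuous. So $P(|Y_t|>\varepsilon)=o(t)$ along $t=1/n$.

Put $Y'_t=Y_t1_{\{|Y_t|\le1\}}$. From $1-E\cos Y_t^j=O(t)$ we get $E|Y_t'|^2=O(t)$, and then $E|Y_t'|^3=o(t)$. Taylor's formula and (1) yield
$$\Psi(u)-A=\lim_{t=1/n\to0}\frac1t\Big(i\,\tau_t(u\cdot Y'_t)-\tfrac12\tau_t\big((u\cdot Y'_t)^2\big)\Big).$$
Real and imaginary parts converge separately. Therefore $\Psi(u)=A+iB(u)-\frac12C(u)$, where $B(u)=\sum u_jB_j$ is linear and $C$ is quadratic.

Next we show that $C(u)$ is a scalar. The characteristic function of $\eta=u\cdot Y_t$ is entire. Differentiating $e^{t\Psi(su)}$ in $s$ gives
$$\tau_t(\eta)=tB(u)+O(t^2),\qquad \tau_t(\eta^2)=tC(u)+O(t^2),\qquad E\eta^4=O(t^2).$$
By (3),
$$\tau_t(\eta^2)\xi_0-\big(\sigma\tau_t(\eta^2)\xi_0\big)\xi_0=E[\eta^2(\xi_t-\xi_0)\mid\mathcal F_-].$$
The right side is $o(t)$ in $L^1$, by Cauchy–Schwarz. So $\xi_0$ is almost surely an eigenvector of $C(u)$. The eigenvalue $\sigma C(u)\xi_t$ is continuous in $t$ and lies in a finite set. It is therefore constant in $t$, and by ergodicity it is deterministic. Since the states span $V$, we obtain $C(u)=\gamma(u)I$ for a nonnegative quadratic form $\gamma$.

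If $\gamma(u)=0$, then $E\eta^2=O(t^2)$. The same argument with $\eta$ in place of $\eta^2$ gives $B(u)=bI$, whence $u\cdot Y_t=bt$. We remove these directions and arrange that $\gamma(u)=|u|^2$.

Itô's formula now gives $E_W[e^{iu\cdot Y_t}T_t]=e^{t\Psi(u)}$. By (2), the identity in (4) holds for all products of exponentials of increments. Uniqueness of Fourier transforms extends it to all $f$. □

From now on all processes are normalized as in proposition 1. Positivity of the operators $\tau_t(f)$ implies $T_tK\subseteq K$ almost surely. As $T_t$ is invertible, the law of $Y$ on $[0,t]$ has the strictly positive density $\sigma T_tw$ with respect to $W$. Bayes' formula, applied to (3) and (4), gives
$$E[\xi_t\mid\mathcal F_{0,t}]=\frac{T_tw}{\sigma T_tw},\qquad \xi_t=\frac{T_t\xi_0}{\sigma T_t\xi_0}. \tag{5}$$

Put $A_0=A-\frac12\sum B_j^2$. The support theorem ([22]; see [9] for unbounded coefficients) says that the support of $T_t$ under $W$ is the closure of the set of products
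$$e^{t_n(A_0+B(u_n))}\cdots e^{t_1(A_0+B(u_1))},\qquad t_i\ge0,\quad \textstyle\sum t_i=t,\quad u_i\in\mathbb R^d. \tag{6}$$
All these products therefore preserve $K$. So does $e^{B(u)}=\lim_{t\to0}e^{t(A_0+B(u/t))}$.

**Proposition 2**

1. *Every nonzero closed convex subcone of $K$ that is invariant under the operators $e^{tA}=E_WT_t$ contains $w$. Dually, every such subcone of $K^*$ contains $\sigma$.*
2. *The unital algebra generated by $A,B_1,\dots,B_d$ is $\operatorname{End}V$.*

Proof. By the mean ergodic theorem, $s^{-1}\int_0^se^{tA}dt$ tends to the rank-one operator $w\sigma$. This proves (1).

The algebra in (2) contains all $\tau_t(f)$, and hence $w\sigma$. The vectors $\tau_t(f)w$ span $V$, because functions of a finite part of the past are dense in $L^1(\mathcal F_-)$. The functionals $\sigma\tau_t(f):x\mapsto x(f)$ span $V^*$. So the products $\tau_t(f)\,w\sigma\,\tau_s(f')$ span $\operatorname{End}V$. □

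The following converse will supply all our examples.

**Proposition 3** *Let $A,B_1,\dots,B_d$ be real $m\times m$ matrices with no nontrivial common invariant subspace. Suppose that the products (6) preserve a closed pointed convex cone $K_0\ne\{0\}$. Then, after subtraction of a multiple of $I$ from $A$, these matrices belong to a continuous OOM process of dimension $m$. Its $w$ and $\sigma$ are interior to $K_0$ and $K_0^*$.*

Proof. Define $\tau_t(f)$ by (4). For $f\ge0$ it preserves $K_0$, by the support theorem. A subspace invariant under all $\tau_t(f)$ is invariant under $A$ and the $B_j$, as one sees by differentiating $e^{t\Psi(u)}$. In particular $K_0$ spans $\mathbb R^m$.

Subtract from $A$ the largest real part of its eigenvalues. The Perron–Frobenius theorem for cones gives nonzero $w\in K_0$ and $\sigma\in K_0^*$ with $Aw=0$ and $\sigma A=0$. In the order defined by $K_0$ we have $0\le\tau_t(f)w\le w$ whenever $0\le f\le1$. So the subspace $\{x:-cw\le x\le cw\text{ for some }c\}$ is invariant, and $w$ is interior. The same holds for $\sigma$, and we scale so that $\sigma w=1$.

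This argument applies to every nonzero vector of $K_0\cap\ker A$. Hence $\ker A$ meets the boundary of $K_0$ only in $0$, which forces $\ker A=\mathbb Rw$. The semigroup $e^{tA}$ is bounded, so its time averages tend to $w\sigma$.

The densities $\sigma T_tw$ are consistent under extension of the time interval at either end. They define a process with stationary increments, which is ergodic by the convergence just noted. By irreducibility, $x\mapsto(f\mapsto\sigma\tau_t(f)x)$ identifies $\mathbb R^m$ with its state space. Formula (5) needs only (3) and (4), and it provides a continuous version of the states. □

## 3 The geometry of states

In discrete time, plots of OOM states often show fractals [13]. In this section we find that the states of a continuous OOM process lie on a flag manifold, and we determine which representations are compatible with purity. A process of dimension 1 is a Brownian motion with drift, so we assume $m>1$.

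### 3.1 The group of a process

By proposition 2, the real Lie algebra generated by $I,A_0,B_1,\dots,B_d$ acts absolutely irreducibly on $V$. By Cartan's theorem it has the form $\mathbb RI\oplus\mathfrak g$ with $\mathfrak g$ semisimple. We call $\mathfrak g$ the *Lie algebra of the process*.

Let $G$ be the connected subgroup with Lie algebra $\mathfrak g$ of the simply connected complex group with Lie algebra $\mathfrak g_{\mathbb C}$. The positive multiples of the operators by which $G$ acts form a closed subgroup $\hat G\subseteq GL(V)$. Put
$$S=\{g\in\hat G: gK\subseteq K\}.$$
This semigroup contains $T_t$ almost surely. In general it is not a group.

**Proposition 4** *For some $t>0$, the operator $T_t$ lies with positive probability in the interior of $S$ relative to $\hat G$.*

Proof. If a set of elements $Z$ generates the Lie algebra of a Lie group, then the semigroup generated by the $e^{sZ}$, $s\ge0$, has an interior point [15]. Apply this to $\pm I$ and the matrices $A_0+B(u)$. The interior of $S$ is stable under multiplication by elements of $S$, which include the positive scalars. So it contains a product (6) with $t>0$. The claim follows from the support theorem and the equivalence of $P$ and $W$ on $[0,t]$. □

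We need some standard structure theory [1, 5, 11, 16]. Fix an Iwasawa decomposition $G=Ue^{\mathfrak a}N$, with $U$ maximal compact. Let $M$ be the centralizer of $\mathfrak a$ in $U$, with Lie algebra $\mathfrak m$ and maximal abelian subalgebra $\mathfrak t\subseteq\mathfrak m$. Let $N^-$ be opposite to $N$, let $P_0=Me^{\mathfrak a}N$, and let $\mathfrak a^+$ be the closed positive chamber.

**(L1)** We have $G=N^-e^{\mathfrak a}U=Ue^{\mathfrak a^+}U$. Also, $G$ is the disjoint union of the Bruhat cells $N^-rP_0$, where $r$ runs through the restricted Weyl group. The cell $N^-P_0$ is dense. If a simple reflection $s$ occurs in a reduced word for $r$, then $N^-rP_0$ lies in the closure of $N^-sP_0$.

**(L2)** Let $\alpha_j$ and $\omega_j$ be the simple roots and fundamental weights of $\mathfrak g_{\mathbb C}$ on $\mathfrak a\oplus i\mathfrak t$, for an order compatible with $N$. A bar denotes the involution that is $+1$ on $\mathfrak a$ and $-1$ on $i\mathfrak t$. In the Satake diagram a node $b$ is *black* if $\bar\alpha_b=-\alpha_b$, and the other nodes are *white*. There is an involution $j\mapsto j'$ of the white nodes such that
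$$\bar\alpha_j^\vee=\alpha_{j'}^\vee+\sum_{b\text{ black}}c_{jb}\,\alpha_b^\vee,\qquad c_{jb}\in\mathbb Z_{\ge0}. \tag{7}$$
A node $j$ is *real* if $\bar\alpha_j=\alpha_j$. Equivalently, it is white, $j'=j$, and it has no black neighbour. Put $h_j=\alpha_j^\vee$ for real $j$, and $h_j=\alpha_j^\vee+\bar\alpha_j^\vee$ for the other white nodes. Then $h_j=h_{j'}$. The distinct $h_j$ are the simple coroots of the system of those restricted roots whose doubles are not restricted roots.

**(L3)** For an irreducible complex representation with highest weight $\Lambda$, the *highest restricted weight* is $\lambda=\Lambda|_{\mathfrak a}$. If $\Lambda$ vanishes on $\mathfrak t$, the $\lambda$-weight space is a line, stable under $P_0$. The representation is *spherical* if it has a nonzero $U$-fixed vector. By the Cartan–Helgason theorem [11, ch. V, thm. 4.1], the following are equivalent:

- the representation is spherical;
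- $M$ fixes the highest weight vector;
- $\Lambda$ vanishes on $\mathfrak t$ and all $\lambda(h_j)$ are even.

Every choice of nonnegative even values on the distinct $h_j$ occurs. Spherical representations are defined over $\mathbb R$, and we use the same word for their real forms.

Each representation is given an inner product for which $U$ acts isometrically and $\mathfrak a$ acts by self-adjoint operators.

### 3.2 States lie on a flag manifold

Let $\Lambda$ and $\lambda$ now belong to $V_{\mathbb C}$.

**Proposition 5**

1. *The $\lambda$-weight space of $V$ is a line $\mathbb Rv$, where we take $|v|=1$. Almost surely $\xi_0$ is a multiple of a vector in $Uv$.*
2. *Put $v^*=\langle v,\cdot\rangle$. The sign of $v$ can be chosen so that the sets*
$$X=\hat Gv\cap K,\qquad X^*=v^*\hat G\cap K^*$$
*are nonempty. The convex cone generated by $X$ then contains $w$ and, almost surely, $\xi_0$. The convex cone generated by $X^*$ is $K^*$.*

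Proof. (1) Let $Z_n$ be $T_n\circ\theta_{-n}$, scaled so that $\sigma Z_nw=1$. The $Z_n$ lie in the compact set of operators $Z$ with $ZK\subseteq K$ and $\sigma Zw=1$. By (5) and martingale convergence, $Z_nw\to\xi_0$ almost surely and in $L^1$. On this compact set define
$$\phi_k(Z)=E_W\big|ZT_kw-(\sigma ZT_kw)\,Zw\big|,\qquad k=1,2,\dots$$
These functions are continuous and bounded by the diameter of $\Delta$. Given $\mathcal F_{-n,0}$, the preceding stretch of length $k$ has density $\sigma Z_nT_kw$ with respect to $W$. Hence
$$E\phi_k(Z_n)=E|Z_{n+k}w-Z_nw|\longrightarrow0 .$$
Along a subsequence, $\sum_k2^{-k}\phi_k(Z_n)\to0$ almost surely. So almost surely $(Z_n)$ has a limit point $Z$ with $Zw=\xi_0$ and $\phi_k(Z)=0$ for all $k$. This $Z$ maps all vectors $\tau_k(f)w$ into $\mathbb R\xi_0$. They span $V$, so $Z$ has rank one.

By (L1) we can write $Z_n=\|Z_n\|\,k_nD_nk_n'$ with $k_n,k_n'\in U$ and $D_n=e^{-\lambda(a_n)}e^{a_n}$, $a_n\in\mathfrak a^+$. Each $D_n$ is self-adjoint, has norm one, and is the identity on the $\lambda$-weight space. Passing to a further subsequence gives $Z=\|Z\|\,kDk'$, where $D$ has the same properties and rank one. So the weight space is a line, $D=vv^*$, and $\xi_0\in\mathbb Rkv$.

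(2) Fix one such $Z$, and choose the sign of $v$ so that $kv\in K$. Then $ZK\subseteq K$ gives $v^*k'\in K^*$.

The Iwasawa decompositions give $\hat Gv=\mathbb R_{>0}Uv$ and $v^*\hat G=\mathbb R_{>0}v^*U$. So the cones generated by $X$ and $X^*$ have compact bases and are closed. They are invariant under $S$, and hence under all $\tau_t(f)$ with $f\ge0$. By proposition 2 they contain $w$ and $\sigma$, respectively.

The first cone therefore contains every $Z_nw$, and hence $\xi_0$. The second contains all functionals $x\mapsto x(f)$ with $f\ge0$ depending on a finite time interval. Its dual is thus $K$, so it equals $K^*$. □

The compact Lie algebra $\mathfrak m$ acts trivially on the real line $\mathbb Rv$. Hence $\Lambda$ vanishes on $\mathfrak t$. A compact ideal of $\mathfrak g$ would lie in $\mathfrak m$ and annihilate all of $V$, so there is none.

### 3.3 Purity forces symmetry

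Proposition 5 alone is a weak restriction. An HMM can have $\mathfrak g=\mathfrak{sl}(V)$, in which case the flag manifold is the whole projective space. Purity changes this.

The idea is as follows. The pairing between $X^*$ and $X$ is a product of powers of basic factors, one for each simple root. The pairing is nonnegative, so a real factor with an odd exponent cannot cross zero. But if a factor stays away from zero, the state can be moved in both directions along the corresponding root without leaving $K$. Such a state is not extreme.

**Theorem 1** *Let $Y$ be a pure continuous OOM process of dimension $m>1$. Then $V$ is a spherical representation of $G$. The cone $K_0$ generated by $Uv$ is contained in $K$, and $U$ permutes its extreme rays transitively. Almost surely $\xi_t$ lies on one of these rays, and $T_t$ maps $K_0$ onto itself.*

Proof. *Step 1: a state with room to move.* By proposition 5, $\xi_0$ is a convex combination of points of $X\cap\Delta$. Being extreme, it lies in $X$.

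By proposition 4 there is a sample path for which $\xi_0\in X$, $T_t$ is interior to $S$, and $\xi_t$ is extreme. By (5), $\xi_t$ is a positive multiple of $g_0v$ for some $g_0\in G$. Since $gT_t\in S$ for all $g\in G$ near the identity, we have:
$$g_0v\text{ spans an extreme ray of }K,\quad\text{and }gv\in K\text{ for all }g\text{ near }g_0. \tag{8}$$
Put $F(g)=v^*(gv)$, and let $U_*$ be the compact set of $k\in U$ with $v^*k\in K^*$. Then (8) gives
$$F\ge0\text{ on a neighbourhood of }kg_0,\quad\text{for every }k\in U_*. \tag{9}$$

*Step 2: an odd factor.* Suppose that $V$ is not spherical. If a white node $j$ is not real, then $\bar\Lambda=\Lambda$ gives $\lambda(h_j)=2\Lambda(\alpha_j^\vee)$, which is even. So by (L3) there is a real node $j$ for which $n=\Lambda(\alpha_j^\vee)$ is odd.

Let $v_1$ and $v_2$ be unit highest weight vectors of the irreducible complex representations with highest weights $\omega_j$ and $\Lambda-n\omega_j$. Put $F_i(g)=v_i^*(gv_i)$. The vector $v_1^{\otimes n}\otimes v_2$ generates a copy of $V_{\mathbb C}$, so
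$$F=F_1^{\,n}F_2. \tag{10}$$
By (7) we have $\bar\omega_j=\omega_j$. So, by (L3), $\mathbb Cv_1$ is the whole highest restricted weight space of its representation.

*Step 3: $F_1$ has no zero on $U_*g_0$.* Let $s$ be the simple reflection belonging to $j$. All other simple reflections of the restricted Weyl group fix $\omega_j$, because $\omega_j(h_l)=0$ for $l\ne j$. If $r$ is a product of those other reflections, then $rv_1$ is a nonzero multiple of $v_1$. In that case $F_1$ has no zero on $N^-rP_0$. By (L1), every zero of $F_1$ therefore lies in the closure of $N^-sP_0$.

Since $\alpha_j$ is real, it gives a homomorphism $SL(2,\mathbb R)\to G$. Let $r_\vartheta$ be the image of the rotation by $\vartheta$. Then $r_{\pi/2}$ represents $s$. Under $SL(2,\mathbb R)$, the vector $v$ is the highest weight vector of an $n$-th symmetric power. Hence for $n^-\in N^-$ and $p\in P_0$,
$$F(n^-r_\vartheta\,p)=F(p)\cos^n\vartheta,\qquad F(p)\ne0.$$
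As $n$ is odd, $F$ takes negative values arbitrarily close to every point of $N^-sP_0$. It does so, therefore, arbitrarily close to every zero of $F_1$. By (9), no such zero lies in $U_*g_0$.

*Step 4: splitting the state.* Let $f_j\in\mathfrak g$ be a root vector for $-\alpha_j$. Then $f_jv_2=0$, whereas $f_jv$ is a nonzero real vector of lower weight than $v$. Differentiating (10) along $ge^{\varepsilon f_j}$ gives
$$v^*(gf_jv)=n\,\frac{v_1^*(gf_jv_1)}{F_1(g)}\,F(g)\qquad\text{wherever }F_1(g)\neq0 .$$
By step 3, the fraction is bounded on the compact set $U_*g_0$. So for some $\varepsilon>0$,
$$v^*k\,(g_0v\pm\varepsilon g_0f_jv)\ge0\qquad\text{for all }k\in U_*.$$
These functionals $v^*k$ generate $K^*$, by proposition 5. Hence both vectors $g_0v\pm\varepsilon g_0f_jv$ lie in $K$. This contradicts (8), so $V$ is spherical.

*Step 5: the cone.* Now $M$ fixes $v$. Thus $F>0$ on the dense cell $N^-P_0$, and $F\ge0$ on all of $G$. Every element of $X^*$ is consequently nonnegative on $\hat Gv$, so $\hat Gv\subseteq K$.

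The cone $K_0$ generated by $\hat Gv=\mathbb R_{>0}Uv$ is closed and pointed, and it is invariant under the group $\hat G$. Its extreme rays are among the rays through $Uv$. Since $U$ permutes these rays transitively, all of them are extreme. Finally $\xi_t\in X$ by step 1, and $T_t\in\hat G$. □

For instance, there is no pure process of dimension 2. In dimension 3 the only possibility is $\mathfrak g=\mathfrak{sl}(2,\mathbb R)$, and the states lie on an ellipse. In dimension 4 it is $\mathfrak g=\mathfrak{sl}(2,\mathbb C)$, and they lie on an ellipsoid, the Bloch sphere.

### 3.4 All spherical representations occur

**Proposition 6**

1. *A continuous OOM process is pure whenever $I,B_1,\dots,B_d$ alone generate $\mathbb RI\oplus\mathfrak g$.*
2. *Let $V$ be a faithful spherical representation of a real semisimple Lie algebra $\mathfrak g\neq0$, and let $B_1,\dots,B_d$ be a basis of $\mathfrak g$. For a suitable $\kappa$, these operators and $A=\frac12\sum B_j^2-\kappa I$ define a pure process with Lie algebra $\mathfrak g$ and state space $V$.*

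Proof. (1) The semigroup $S$ contains the positive scalars and all $e^{B(u)}$, so $S=\hat G$. By proposition 5, $\hat Gv\subseteq K$ and $\xi_0\in\hat Gv$. It remains to show that $v$ spans an extreme ray of $K$.

Let $x\in K\cap(v-K)$, and let $a$ be interior to $\mathfrak a^+$. The operators $e^{s\lambda(a)}e^{-sa}$ fix $v$ and preserve $K$. So they keep $x$ in the bounded set $K\cap(v-K)$. Letting $s\to\infty$ shows that $x$ has no component of lower weight, so $x\in\mathbb Rv$.

(2) Since $F\ge0$, the functional $\int_Uv^*k\,dk$ is a positive constant on $Uv$. So the $\hat G$-invariant cone generated by $Uv$ is closed and pointed. Apply proposition 3 and part (1). □

This gives a large supply of the non-HMM processes sought in [13]. By an HMM in continuous time we mean $Y_t=\int_0^t\beta(J_s)\,ds+W_t$, where $J$ is a stationary finite Markov chain independent of the Brownian motion $(W_t)$.

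**Proposition 7** *No pure process of dimension $m>1$ is an HMM.*

Proof. By ergodicity we may take $J$ irreducible. Given $J_{-1}$ and the increments on $[-1,0]$, every value of $J_0$ has positive probability. Hence the same is true given $\mathcal F_-$. It follows that $\xi_0\ge\varepsilon w$ for some random $\varepsilon>0$. So $\xi_0$ is interior to $K$, and it cannot be extreme. □

## 4 Reconstructing quantum models

We use the standard description of diffusive quantum measurements [3].

**Definition 3** *A* quantum model *of $Y$ consists of a finite-dimensional complex Hilbert space $\mathcal H$, a Hermitian operator $H$, operators $L_1,\dots,L_e$ with $e\ge d$, and a density matrix $\rho_0$. We require that $\operatorname{tr}\rho_t$ be the density of $Y$ on $[0,t]$ with respect to $W$, where*
$$d\rho_t=\Big(D\rho_t+\rho_tD^\dagger+\sum_{j\le e}L_j\rho_tL_j^\dagger\Big)dt+\sum_{j\le d}(L_j\rho_t+\rho_tL_j^\dagger)\,dY_t^j$$
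*and $D=-iH-\frac12\sum_{j\le e}L_j^\dagger L_j$. The model is* efficient *if $e=d$.*

The operators $L_j$ with $j>d$ describe unobserved dissipation. In an efficient model $\rho_t=R_t\rho_0R_t^\dagger$, where $R_t$ solves the linear stochastic Schrödinger equation
$$dR_t=DR_t\,dt+\sum_jL_jR_t\,dY^j_t,\qquad R_0=I. \tag{11}$$
The density of $Y$ is then the squared Hilbert–Schmidt norm $\|R_t\rho_0^{1/2}\|^2$, which is Born's rule.

### 4.1 Taking a square root

Theorem 1 makes all $\lambda(h_j)$ even, which suggests halving $\lambda$. Let $\mathcal D$ be the set of highest restricted weights of irreducible complex representations of $\mathfrak g$.

**Proposition 8** *A pure process with $\lambda/2\in\mathcal D$ has an efficient quantum model.*

Proof. Let $\mathcal H$ be an irreducible representation with highest restricted weight $\lambda/2$. Let $\Pi$ be the orthogonal projection onto that weight space, and let $\psi$ be a unit vector in it. We let $c>0$ act on $V$ as $c$ and on $\mathcal H$ as $\sqrt c$. In this way $\mathbb R_{>0}\times G$ acts on both spaces.

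Consider the right action $Q\mapsto g^\dagger Qg$ on Hermitian operators. The projection $\Pi$ is fixed by $MN^-$ and has $\mathfrak a$-weight $\lambda$. The same is true of $v^*\in V^*$. By the theorem of the highest weight, the two vectors generate isomorphic modules. So there is a linear map $\iota$ from $V^*$ to the Hermitian operators with
$$\iota(v^*)=\Pi,\qquad \iota(yg)=g^\dagger\iota(y)g .$$
Moreover $|\Pi g\psi|^2=F(g)$ for all $g\in G$. Indeed, on the dense cell both sides equal $e^{\lambda(a)}$ for $g\in N^-Me^aN$. Since $v^*G$ spans $V^*$, it follows that
$$\langle g\psi,\iota(y)g\psi\rangle=y(gv)\qquad(y\in V^*,\ g\in\mathbb R_{>0}\times G). \tag{12}$$

By proposition 5, $\iota$ maps $K^*$ to positive semidefinite operators. Put $Q=\iota(\sigma)$. Since $\sigma$ is interior to $K^*$, for each $g$ there is $\varepsilon>0$ with $Q\ge\varepsilon g^\dagger\Pi g$. So $\ker Q\subseteq\bigcap_g\ker(\Pi g)$. This intersection is a proper invariant subspace, and hence $Q$ is positive definite.

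Again by proposition 5, $w=\sum_ig_iv$ for finitely many $g_i\in\mathbb R_{>0}\times G$. Put $\rho'=\sum_i(g_i\psi)(g_i\psi)^\dagger$. Equation (4), in Stratonovich form, has coefficients in the Lie algebra of $\mathbb R_{>0}\times G$. Solve it in that group, and let $R'_t$ be the action of the solution on $\mathcal H$. By (12),
$$\sigma T_tw=\operatorname{tr}(QR_t'\rho'R_t'^\dagger).$$

Now set $R_t=Q^{1/2}R_t'Q^{-1/2}$ and $\rho_0=Q^{1/2}\rho'Q^{1/2}$. Then $\sigma T_tw=\operatorname{tr}(R_t\rho_0R_t^\dagger)$, and in particular $\operatorname{tr}\rho_0=1$. The process $R_t$ solves an equation of the form (11) with constant coefficients. Finally,
$$E_W[R_t'^\dagger QR_t']=\iota(\sigma e^{tA})=Q,$$
so $E_W[R_t^\dagger R_t]=I$. Differentiating at $0$ gives $D+D^\dagger+\sum L_j^\dagger L_j=0$, which is the required form of $D$. □

### 4.2 When the square root exists

Let $(\varpi_j)$ be the basis of $\mathfrak a^*$ dual to the distinct $h_j$. By (L3), the halves of the spherical highest restricted weights are exactly the nonnegative integer combinations of the $\varpi_j$. The set $\mathcal D$ is the additive monoid generated by the restrictions of the $\omega_i$. We must therefore decide when all $\varpi_j$ lie in $\mathcal D$. The exceptions are
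$$\begin{gathered}\mathfrak{sl}(n,\mathbb H)\ \ (n\ge4),\qquad \mathfrak{sp}(p,q)\ \ (2\le p\le q),\qquad \mathfrak{so}^*(2n)\ \ (n\ge7),\\ \mathfrak f_{4(-20)},\qquad \mathfrak e_{6(-14)},\qquad \mathfrak e_{6(-26)},\qquad \mathfrak e_{7(-25)},\qquad \mathfrak e_{8(-24)}.\end{gathered} \tag{13}$$

**Proposition 9** *For a noncompact real simple Lie algebra, all $\varpi_j$ lie in $\mathcal D$ if and only if the algebra is not in the list (13).*

Proof. We use the tables of Satake diagrams [1], with Bourbaki's numbering of nodes. For black $b$, formula (7) gives $\omega_b(h_l)=c_{lb}$. These numbers are determined by the equations $\alpha_b(h_l)=0$, with $b$ black. The inverse Cartan matrix of a connected diagram has positive entries. Hence $c_{lb}>0$ exactly when the black component containing $b$ is adjacent to $l$ or $l'$.

We can realize $\varpi_j$ in three situations.

(a) If $j$ is real or $j'\ne j$, then $\omega_j$ restricts to $\varpi_j$. This covers all white nodes of the complex algebras, the split algebras, $\mathfrak{su}(p,q)$ and $\mathfrak e_{6(2)}$.

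(b) Suppose that $j'=j$, and that some black node $b$ has $j$ as its only neighbour, joined by a simple edge. The equations $\alpha_b(h_l)=0$ give $c_{lb}=\delta_{lj}$, so $\omega_b$ restricts to $\varpi_j$. Together with (a), this covers the following algebras.

| algebra | pairs $(j,b)$ |
|---|---|
| $\mathfrak{sl}(3,\mathbb H)$, $\mathfrak{so}^*(12)$ | $(2,1),\ (4,5)$ |
| $\mathfrak{so}^*(10)$, and $\mathfrak{sp}(1,q)$ with $q\ge2$ | $(2,1)$ |
| $\mathfrak e_{7(-5)}$ | $(4,2),\ (6,7)$ |

(c) For $\mathfrak{so}(p,q)$ with $p\le q$, case (a) misses only the node $p$, and only if $q\ge p+3$. In standard coordinates $h_l=e_l-e_{l+1}$ for $l<p$, and $h_p=2e_p$. So the spin weight $(\frac12,\dots,\frac12)$ restricts to $\varpi_p$.

Up to the usual isomorphisms in low rank, this accounts for all algebras outside (13).

For the converse, note that each $\omega_i$ restricts to a nonnegative integer combination of the $\varpi_l$. So $\varpi_j\in\mathcal D$ only if a single $\omega_i$ restricts to it. Let $j=j'$ be white and not real. Then $\omega_i(h_j)\in\{0,2\}$ for white $i$. The node $i$ must therefore be black, in a component adjacent to $j$ and to no other white node. There is no such component in these cases:

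- $j=4$ in $\mathfrak{sl}(n,\mathbb H)$ with $n\ge4$, and in $\mathfrak{so}^*(2n)$ with $n\ge7$;
- $j=2$ in $\mathfrak e_{6(-14)}$;
- $j=1$ in $\mathfrak e_{6(-26)}$, $\mathfrak e_{7(-25)}$ and $\mathfrak e_{8(-24)}$.

For $\mathfrak{sp}(p,q)$, a dominant weight with integer entries $a_1\ge a_2\ge\dots\ge0$ restricts to $(a_1+a_2,\dots,a_{2p-1}+a_{2p})$. This is never $\varpi_2=(1,1,0,\dots,0)$.

For $\mathfrak f_{4(-20)}$ the only white node is 4. The fundamental weights take the values $2,4,3,2$ on $h_4$, and none of these is 1. □

### 4.3 The threshold at dimension 26

We need one necessary condition, which holds whether or not the quantum model is efficient. Write $L(u)=\sum_{j\le d}u_jL_j$.

**Proposition 10** *If a continuous OOM process has a quantum model, then*
$$\sigma gw=\|R\rho_0^{1/2}\|^2$$
*for all pairs $(g,R)$ in the group generated by the pairs $(e^{B(u)},e^{L(u)})$.*

Proof. The identity $\sigma T_tw=\operatorname{tr}\rho_t$ holds $W$-almost surely. It therefore holds on the support of the solution $(T_tw,\rho_t)$ of the joint linear equation. By the support theorem it holds for all piecewise constant controls. Apply the controls $u_1/\varepsilon,\dots,u_n/\varepsilon$ for a time $\varepsilon$ each, and let $\varepsilon\to0$. The drift terms disappear. The $i$-th step becomes $x\mapsto e^{B(u_i)}x$ on $V$, and $\rho\mapsto e^{L(u_i)}\rho\,e^{L(u_i)^\dagger}$ on matrices. □

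**Theorem 2**

1. *A pure continuous OOM process has an efficient quantum model whenever its Lie algebra has no simple ideal from the list (13).*
2. *In particular, every pure continuous OOM process of dimension $m\le25$ has an efficient quantum model. The same holds for $m=26$ unless $\mathfrak g=\mathfrak f_{4(-20)}$.*
3. *Every algebra in (13) is the Lie algebra of a pure continuous OOM process with no quantum model, efficient or not. For $\mathfrak f_{4(-20)}$ there is such a process of dimension 26.*

Proof. (1) For $m=1$ take $\mathcal H=\mathbb C$ and $L_j=B_j/2$. For $m>1$, theorem 1 shows that $\lambda/2$ is a nonnegative integer combination of the $\varpi_j$. Proposition 9, applied to each simple ideal, gives $\lambda/2\in\mathcal D$. Now use proposition 8.

(2) Let $\mathfrak s$ be an ideal from (13). Then $V_{\mathbb C}$ has a nontrivial irreducible representation of $\mathfrak s_{\mathbb C}$ as a tensor factor. Its highest weight vanishes on $\mathfrak t$, and hence on all black coroots.

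In the classical cases, $\mathfrak s_{\mathbb C}$ is $\mathfrak{sl}_N$ or $\mathfrak{sp}_N$ with $N\ge8$, or $\mathfrak{so}_N$ with $N\ge14$, where $N$ is the dimension of the natural representation. A nontrivial irreducible representation of dimension at most 26 can only be the natural one or its dual. The highest weights of these are fundamental weights at black nodes, so they are excluded.

The smallest nontrivial representations of $F_4,E_6,E_7,E_8$ have dimensions $26,27,56,248$. Hence $m\ge26$, with equality only if $\mathfrak g=\mathfrak s=\mathfrak f_{4(-20)}$.

(3) Choose $\varpi_j\notin\mathcal D$, and let $V$ be the spherical representation with $\lambda=2\varpi_j$. For $\mathfrak f_{4(-20)}$ it has highest weight $\omega_4$ and dimension 26. Take the pure process of proposition 6(2), and suppose that it has a quantum model.

The real Lie algebra generated by the pairs $(B_j,L_j)$ projects onto $\mathfrak g$. By Levi's theorem it contains the graph of a representation $\pi:\mathfrak g\to\mathfrak{gl}(\mathcal H)$. This representation integrates to $G$, and proposition 10 gives
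$$\sigma gw=\|\pi(g)\rho_0^{1/2}\|^2\qquad(g\in G).$$

Let $\mathcal H_0$ be the submodule generated by the range of $\rho_0$, and let $a$ be interior to $\mathfrak a^+$. As $s\to\infty$, we have $\sigma e^{sa}gw=O(e^{s\lambda(a)})$ for every $g$. For $g=1$ the quotient by $e^{s\lambda(a)}$ tends to $(\sigma v)(v^*w)$. This limit is positive, because here $v\in K$ and $v^*\in K^*$.

So the largest eigenvalue of $\pi(a)$ on $\mathcal H_0$ is exactly $\lambda(a)/2$. It is the value at $a$ of the highest restricted weight of one of finitely many irreducible summands. Since $a$ ranges over an open set, one of these weights equals $\lambda/2=\varpi_j$. This contradicts $\varpi_j\notin\mathcal D$. □

### 4.4 An example without purity

Purity cannot be dropped from theorem 2. The following example adapts the exponential cone of [6] to continuous time.

On $\mathbb R^3$ put
$$B(x_1,x_2,x_3)=(0,x_1,x_3),\qquad z=(1,0,1),\qquad \varphi(x)=x_3-x_2 .$$
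Let $K_0$ be the closed convex cone generated by the curve $e^{sB}z=(1,s,e^s)$, $s\in\mathbb R$. It is pointed, because the independent functionals $x_1,x_3,\varphi$ are nonnegative on it.

Take $d=1$ and $A_0=z\varphi$. The operators $e^{sB}$ for real $s$, and $e^{tA_0}$ for $t\ge0$, preserve $K_0$. By the Lie product formula, so do the products (6). Both $z$ and $\varphi$ are cyclic for $B$. So a nonzero common invariant subspace contains $z$, and hence equals $\mathbb R^3$. Proposition 3 gives a continuous OOM process of dimension 3.

Since $w$ and $\sigma$ are interior to $K_0$ and $K_0^*$,
$$\sigma e^{sB}w\asymp|e^{sB}w|\asymp|s|\qquad(s\to-\infty).$$
In a quantum model this function would equal $\|e^{sL_1}\rho_0^{1/2}\|^2$. By the Jordan normal form, the latter is of order $|s|^{2k}e^{\beta s}$ for an integer $k$ and a real $\beta$. The power of $|s|$ is even, so no quantum model exists.

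## 5 Discussion

Abstract OOMs for general time sets were defined by Jaeger [14]. Asmussen and Bladt [2] characterized the point processes of finite dimension. Within quantum theory, Holevo classified continuous measurements (see Maassen's account [17]), and Jackson and Caves [12] study the Lie groups that such measurements generate. Proposition 1 is an analogue of the diffusive part of Holevo's classification, with no Hilbert space assumed. Maassen and Kümmerer [18] showed that perfectly observed quantum trajectories become pure unless dark subspaces prevent it. Theorem 2 runs in the opposite direction, from purity to the quantum model.

The closest work on the realization problem is that of Monràs and Winter [19] and of Fanizza, Lumbreras and Winter [6]. The former characterize quantum realizability through suitable semidefinite representable cones. The latter construct three-dimensional processes in discrete time that have no such cone. Theorem 2 gives a sufficient condition in terms of the observed law and its dimension alone.

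Axiomatic derivations of quantum theory, such as Hardy's [10], commonly postulate that reversible transformations act transitively on pure states. Galley and Masanes [7] start from such an action and describe the possible probability rules by spherical representations. In theorem 1 the transitive action is a conclusion.

Several tools are borrowed. Vinberg [23] showed that an irreducible representation of a connected semisimple group has an invariant cone exactly when it is spherical. Parity conditions on highest weights appear in Benoist's work on groups of cone automorphisms [4]. Those results do not give theorem 1, because initially only a semigroup preserves our cone, and HMMs show that this is not enough. Examining a semigroup one simple root at a time follows the theory of flag types of San Martin and Tonelli [20]. The martingale argument in proposition 5 is modelled on arguments of Furstenberg and of Guivarc'h and Raugi [8]. The Hermitian square in proposition 8 is the device behind Satake's compactifications [21].

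Jaeger's induction formula survives in continuous time. Choose past events $E_k$ and future events $E'_i$ such that the $m\times m$ matrix $\mathsf V=(P(E_k\cap E_i'))_{ik}$ is regular. Put $\mathsf W_t(u)=(E[1_{E_k}e^{iu\cdot Y_t}\,1_{E_i'}\circ\theta_t])_{ik}$. In the coordinates $x\mapsto(x(E_i'))_i$,
$$\mathsf W_t(u)\,\mathsf V^{-1}=\exp t\big(A+iB(u)-\tfrac12|u|^2I\big).$$
So the Lie algebra and its representation are determined by expectations of observable quantities.

Three questions are left open.

1. Is there a stable version of theorem 2, in which nearly pure processes are close to quantum ones? A test on finite data would need this.
2. Can a pure process with $\lambda/2\notin\mathcal D$ have a quantum model with unobserved dissipation? The proof of theorem 2(3) excludes this only when the $B_j$ generate $\mathfrak g$.
3. How much of theorem 1 remains true when jumps accompany the diffusion?

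## References

[1] S. Araki. On root systems and an infinitesimal classification of irreducible symmetric spaces. *J. Math. Osaka City Univ.*, 13:1–34, 1962.

[2] S. Asmussen and M. Bladt. Point processes with finite-dimensional conditional probabilities. *Stochastic Process. Appl.*, 82:127–142, 1999.

[3] A. Barchielli and M. Gregoratti. *Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case.* Springer, 2009.

[4] Y. Benoist. Automorphismes des cônes convexes. *Invent. Math.*, 141:149–193, 2000.

[5] J.J. Duistermaat, J.A.C. Kolk, and V.S. Varadarajan. Functions, flows and oscillatory integrals on flag manifolds and conjugacy classes in real semisimple Lie groups. *Compositio Math.*, 49:309–398, 1983.

[6] M. Fanizza, J. Lumbreras, and A. Winter. Quantum theory in finite dimension cannot explain every general process with finite memory. arXiv:2209.11225, 2022.

[7] T.D. Galley and L. Masanes. How dynamics constrains probabilities in general probabilistic theories. *Quantum*, 5:457, 2021.

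[8] Y. Guivarc'h and A. Raugi. Frontière de Furstenberg, propriétés de contraction et théorèmes de convergence. *Z. Wahrsch. Verw. Gebiete*, 69:187–242, 1985.

[9] I. Gyöngy and T. Pröhle. On the approximation of stochastic differential equation and on Stroock–Varadhan's support theorem. *Comput. Math. Appl.*, 19:65–70, 1990.

[10] L. Hardy. Quantum theory from five reasonable axioms. arXiv:quant-ph/0101012, 2001.

[11] S. Helgason. *Groups and Geometric Analysis.* Academic Press, 1984.

[12] C.S. Jackson and C.M. Caves. Simultaneous measurements of noncommuting observables. Positive transformations and instrumental Lie groups. arXiv:2306.06167, 2023.

[13] H. Jaeger. Observable operator models II: Interpretable models and model induction. Arbeitspapiere der GMD 1083, GMD, Sankt Augustin, 1997.

[14] H. Jaeger. Characterizing distributions of stochastic processes by linear operators. GMD Report 62, GMD, Sankt Augustin, 1999.

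[15] V. Jurdjevic and H.J. Sussmann. Control systems on Lie groups. *J. Differential Equations*, 12:313–329, 1972.

[16] A.W. Knapp. *Lie Groups Beyond an Introduction.* Second edition, Birkhäuser, 2002.

[17] H. Maassen. Continuous observation of quantum systems. arXiv:2607.01158, 2026.

[18] H. Maassen and B. Kümmerer. Purification of quantum trajectories. *IMS Lecture Notes Monogr. Ser.*, 48:252–261, 2006.

[19] A. Monràs and A. Winter. Quantum learning of classical stochastic processes: The completely positive realization problem. *J. Math. Phys.*, 57:015219, 2016.

[20] L.A.B. San Martin and P.A. Tonelli. Semigroup actions on homogeneous spaces. *Semigroup Forum*, 50:59–88, 1995.

[21] I. Satake. On representations and compactifications of symmetric Riemannian spaces. *Ann. of Math.*, 71:77–110, 1960.

[22] D.W. Stroock and S.R.S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. In *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, volume 3, pages 333–359, 1972.

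[23] E.B. Vinberg. Invariant convex cones and orderings in Lie groups. *Funct. Anal. Appl.*, 14:1–10, 1980.
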